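\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathscr{C}}
\def\Hm{\mathcal{H}}
\def\one{\mathbf{1}}
\def\ox{\bar{x}}
\def\rank{\operatorname{rank}}

\begin{document}

\title{Generic optimality conditions for sparse multiobjective optimization problems via a dimension-free Morse--Sard theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We perturb each of $q$ objectives of class $C^{1,1}$ on $\R^n$ by a linear function, and we shift the right-hand sides of the constraints. We ask how smooth the constraints must be in order that, for almost every perturbation, the active gradients be linearly independent at \emph{every} local weakly efficient solution. The classical argument, based on Sard's theorem, needs a number of derivatives that grows with $n$. For inequality constraints and $q\ge2$, we prove that the class $C^{q-1,1}$ suffices for any number of variables and constraints. If $3\le q\le n$, no class $C^{q-1,\theta}$ with $\theta<1$ suffices. For a sparsity constraint that forces $c\le n$ components of a mapping to vanish, we find the exact H\"older order on the scale starting at $C^{1,1}$. It is $\max\{2,\min\{q,n-c+1\}\}$ if $c=1$, and the larger of this number and $1+(n-c)/2$ if $c\ge2$. With this smoothness, and for almost every perturbation, a second-order necessary condition holds at all solutions of the sparse problem, and a second-order sufficient condition holds outside a set of solutions of $(q-1)$-dimensional measure zero.
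\end{abstract}

\section{Introduction}

Optimality conditions for constrained problems usually assume a constraint qualification at the solution, which is not known in advance. A recent instance is the work of Huyen, Jiao and Tuyen \cite{HJT} on the sparse multiobjective problem
\[
\mathrm{Min}_{\R^q_+}\ F(x):=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad \|g(x)\|_0\le s .
\]
Here $F\colon\R^n\to\R^q$ and $g\colon\R^n\to\R^m$ are of class $C^{1,1}$, $0<s<m$ is an integer, and $\|\cdot\|_0$ counts nonzero entries. Their second-order necessary conditions require the Abadie constraint qualification, and a gap separates them from the sufficient conditions. It is natural to ask whether the qualification holds, and the gap closes, for a typical problem.

For nonlinear programs, Spingarn and Rockafellar \cite{SR} gave the classical answer. Add a linear function to the objective and constants to the constraints. Then, for almost every perturbation, all local minimizers satisfy the linear independence constraint qualification (LICQ) and the strong second-order conditions. The qualification comes from Sard's theorem, which needs $n-c+1$ derivatives for a system of $c\ge1$ active constraints; see also \cite[Theorem 2.7]{BHP}. By Whitney's example \cite{Whitney}, such smoothness cannot be dispensed with if all feasible points are to be qualified. Genericity has since been studied for complementarity constraints \cite{SS}, for the constraint $\|x\|_0\le s$ \cite{LS}, and for smooth Pareto sets \cite{Smale,LP}. In \cite{DIL,BHP}, high smoothness is replaced by definability.

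Only solutions need to be qualified, however, and optimality carries information that Sard's theorem ignores. For one objective and inequality constraints, the value function is monotone, and this yields calmness for almost every right-hand side \cite[Section 6.4]{Clarke}. With several objectives there is typically a continuum of solutions. Scalarization then gives a conclusion for almost every value of the scalarization parameter, which says nothing about the remaining solutions.

\medskip
Our aim is to determine the smoothness needed to qualify all solutions at once. For $r=k+\theta$, with $k$ an integer and $0<\theta\le1$, write $\C^r:=C^{k,\theta}$, so that $\C^2=C^{1,1}$. In the following summary $F\in C^{1,1}$ and $g\in\C^r$ with $r\ge2$. ``Generic LICQ'' means that LICQ holds at every local weakly efficient solution for almost every linear perturbation of $F$ and shift of $g$.

\begin{itemize}
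\item For inequality constraints, generic LICQ holds for all such data if and only if $r\ge\min\{q,n\}$ (Theorem \ref{T-ineq}). Thus a number of derivatives equal to the number of objectives is enough. The perturbation of the objectives is essential. Without it, three objectives require $r\ge n-1$ when $n\ge8$, even for the existence of multipliers (Example \ref{Ex3}).

\item For the sparse problem with $c:=m-s\le n$, generic LICQ holds for all such data if and only if
\begin{equation}\label{threshold}
r\ge\min\{q,\,n-c+1\}\qquad\text{and}\qquad\Big(c=1\ \ \text{or}\ \ r\ge1+\frac{n-c}{2}\Big).
\end{equation}
If \eqref{threshold} fails, even $M$-stationarity can fail for a set of perturbations of positive measure (Theorem \ref{T-sparse}).

\item Under \eqref{threshold}, and for almost every perturbation, the solution set of the sparse problem is countably $(q-1)$-rectifiable. A second-order necessary condition holds at all of its points, and a sufficient one holds at $\Hm^{q-1}$-almost all of them (Theorem \ref{T-second}).

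\item For one equality and any number of inequalities, $r>2q$ gives generic LICQ in every dimension (Theorem \ref{T-mixed}). We do not know whether this order is optimal.
\end{itemize}

The main tool is a Morse--Sard theorem for critical points that are minimal along the fibres of a generically perturbed map into $\R^q$ (Theorem \ref{T-Sard}). The closest result we know is due to Barbet et al.\ \cite{BDDR}. It treats min-type functions without any perturbation, but its smoothness assumption grows with the dimension of the manifold over which one minimizes.

Several ingredients are borrowed. Lemma \ref{L-Morse} is the decomposition of Morse \cite{Morse}, with the regularity of the pieces recorded. Lemma \ref{L-null} uses a density argument of the kind found in Bates \cite{Bates}. The term $1+(n-c)/2$ comes from Moreira's theorem \cite{Moreira}, and the examples adapt constructions of Whitney \cite{Whitney} and Kaufman \cite{Kaufman}. The new step is to make the objective map a submersion on the pieces of Morse's decomposition, outside a small set. Efficiency then transfers the flatness of the constraints from $\R^n$ to the objective space $\R^q$.

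\medskip
Section \ref{S2} collects the tools. Section \ref{S3} proves the Morse--Sard theorem and applies it to inequality and equality constraints. Section \ref{S4} contains the examples, and Section \ref{S5} treats the sparse problem. The last section lists some open questions.

\section{Preliminaries}\label{S2}

Inequalities between vectors, strict or not, are componentwise, and $\one:=(1,\dots,1)$. For an index set $I$ we put $g_I:=(g_i)_{i\in I}$, and $\nabla g_I$ is its Jacobian matrix. The symbol $\Hm^t$ denotes the $t$-dimensional Hausdorff measure. The words ``null'' and ``almost every'' refer to Lebesgue measure unless another measure is named. The H\"older conditions defining $\C^r$, $r>0$, are local. For $r>1$ these classes are preserved by composition and by the inverse and implicit function theorems.

\begin{definition}
A point $\ox\in X$ is a \emph{weakly efficient solution} of a vector function $G$ on $X$ if no $x\in X$ satisfies $G(x)<G(\ox)$. It is a \emph{local weakly efficient solution} if this holds on the intersection of $X$ with a neighborhood of $\ox$.
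\end{definition}

From now on, $F\colon\R^n\to\R^q$ is of class $C^{1,1}$ unless stated otherwise. For $V\in\R^{q\times n}$ with rows $v_1,\dots,v_q$, we put $F_V(x):=F(x)-Vx$.

A set is \emph{countably $k$-rectifiable} if, up to an $\Hm^k$-null set, it is covered by countably many Lipschitz images of $\R^k$. Such a set has $\sigma$-finite $\Hm^k$ measure.

\begin{lemma}[{see \cite[2.10.25, 3.2.3, 3.2.11, 3.2.15]{Federer}}]\label{L-coarea}
Let $k\ge0$ be an integer.
\begin{enumerate}
\item[\rm(i)] Let $\Theta$ be a locally Lipschitz map from an open subset of $\R^{p+k}$ to $\R^p$, and let $\mathcal N\subset\R^{p+k}$ be null. For almost every $y$, the fibre $\Theta^{-1}(y)$ is countably $k$-rectifiable. Moreover, $\Hm^k$-almost every point of this fibre lies outside $\mathcal N$ and is a point where $\Theta$ has a surjective derivative.
\item[\rm(ii)] If $E\subset\R^n\times\R^p$ and $\Hm^{p+k}(E)<\infty$, then $\Hm^k(\{x:(x,y)\in E\})<\infty$ for almost every $y$.
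\end{enumerate}
\end{lemma}

\begin{theorem}[{see \cite{Moreira} and \cite[Theorem 1.1]{FKR}}]\label{T-Moreira}
Let $h\colon\R^n\to\R^p$ be of class $\C^r$, $r>1$, and let $0\le\rho<\min\{n,p\}$ be an integer. Then $h(\{x:\rank\nabla h(x)\le\rho\})$ has $\Hm^{\rho+(n-\rho)/r}$ measure zero.
\end{theorem}

We use two special cases. First, the values of $h$ at points of rank less than $p$ form a null set if $r\ge n-p+1$; for $p>n$ this is trivial. Second, for $2\le p\le n$, the values at points of rank at most $p-2$ form a null set if $r\ge1+(n-p)/2$.

\begin{remark}\label{R-meas}
We apply Fubini's theorem to sets defined by the existence of a local weakly efficient solution with some additional Borel property. These sets are measurable. Indeed, the existence of a dominating feasible point within a prescribed ball or distance defines a projection of a $\sigma$-compact set. Hence local weak efficiency is a Borel condition on the point and the parameters. Continuous images of Borel sets are analytic, and therefore Lebesgue measurable.
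\end{remark}

We include a proof of Morse's decomposition because the last assertion below is essential for us.

\begin{lemma}\label{L-Morse}
Let $U\subset\R^d$ be open, let $h\colon U\to\R^p$ be of class $\C^r$ with $r\ge2$, and put $Z:=\{u:\nabla h(u)=0\}$. There are countably many open balls $B_i\subset\R^{d_i}$ with $0\le d_i\le d$, subsets $A_i\subset B_i$, bi-Lipschitz $C^1$ maps $\psi_i\colon B_i\to U$ and constants $C_i$ such that $Z=\bigcup_i\psi_i(A_i)$ and
\begin{equation}\label{flat}
\|h(\psi_i(u))-h(\psi_i(a))\|\le C_i\|u-a\|^r\qquad\forall a\in A_i,\ u\in B_i .
\end{equation}
If $r$ is an integer, the maps $\psi_i$ can be taken of class $C^{1,1}$.
\end{lemma}

\begin{proof}
We claim that for each $\sigma>0$, every set $A\subset U$ has a decomposition $A=\bigcup_i\psi_i(A_i)$ of this form with the following property. For every real function $\phi\in\C^\sigma(U)$ vanishing on $A$,
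\[
|\phi(\psi_i(u))|\le C_{i,\phi}\|u-a\|^\sigma\qquad\forall a\in A_i,\ u\in B_i .
\]
We also claim that $\psi_i\in C^{1,1}$ if $\sigma$ is an integer. The lemma follows by applying this to $A=Z$, $\sigma=r-1$ and the entries of $\nabla h$, and integrating along $[a,u]$.

We argue by induction on $\lceil\sigma\rceil+d$. If $d=0$ or $\sigma\le1$, take the inclusions of countably many balls that cover $U$ and have compact closure in $U$.

Otherwise, let $A'$ be the set of points of $A$ at which $\nabla\phi=0$ for every $\phi\in\C^\sigma(U)$ vanishing on $A$. The partial derivatives of such a $\phi$ are of class $\C^{\sigma-1}$ and vanish on $A'$. Decompose $A'$ with the exponent $\sigma-1$. Integration along $[a,u]$ gives the required estimate on these pieces.

If $u_0\in A\setminus A'$, some $\C^\sigma$ function vanishes on $A$ and has a nonzero gradient at $u_0$. Hence a relative neighborhood of $u_0$ in $A$ lies in the image of a bi-Lipschitz $\C^\sigma$ graph parametrization $\gamma\colon U'\to U$, with $U'\subset\R^{d-1}$ open. Decompose $\gamma^{-1}(A)$ with the exponent $\sigma$ and compose the resulting maps with $\gamma$. The estimate holds because $\phi\circ\gamma\in\C^\sigma(U')$. Countably many such neighborhoods cover $A\setminus A'$.

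Graph parametrizations are introduced only when $\sigma>1$. For integer $\sigma$ they are therefore of class $C^{1,1}$, and so are their compositions.
\end{proof}

The definition of Hausdorff measure gives the implication
\begin{equation}\label{holder}
\Big(\Hm^r(A)=0\ \text{ and }\ \|h(a)-h(a')\|\le C\|a-a'\|^r\ \ \forall a,a'\in A\Big)\ \Longrightarrow\ \Hm^1(h(A))=0 .
\end{equation}
The next lemma covers the borderline case.

\begin{lemma}\label{L-null}
Let $k:=\max\{q,2\}$ and $Y\subset\R^q$. If $\chi\colon Y\to\R$ satisfies $|\chi(y)-\chi(y')|\le C\|y-y'\|^k$ on $Y$, then $\chi(Y)$ is null.
\end{lemma}

\begin{proof}
For $q=1$ use \eqref{holder}. Let $k=q\ge2$. After extending $\chi$ by continuity, we may assume that $Y$ is a compact subset of a unit cube. By \eqref{holder}, it suffices to treat the set $Y_0$ of density points of $Y$.

Let $y\in Y_0$ and $N\in\mathbb N$. If $y'\in Y$ is close enough to $y$, the points dividing $[y,y']$ into $N$ equal parts lie within $\|y-y'\|/N$ of $Y$. Adding the increments along the resulting chain gives $|\chi(y)-\chi(y')|\le CN(3/N)^q\|y-y'\|^q$. Since $q\ge2$, it follows that for each $\eta>0$ the set $Y_0$ is the increasing union of the sets
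\[
Y_j:=\{y\in Y_0:\ |\chi(y)-\chi(y')|\le\eta\|y-y'\|^q\ \text{ for all } y'\in Y \text{ with } \|y-y'\|\le1/j\}.
\]
A fine grid of cubes shows that $\chi(Y_j)$ has outer measure at most $q^{q/2}\eta$. The same bound then holds for $\chi(Y_0)$, and $\eta$ is arbitrary.
\end{proof}

\section{Generic constraint qualifications}\label{S3}

We first estimate the singular set of the perturbed objective map along a $C^{1,1}$ immersion.

\begin{lemma}\label{L-rank}
Let $U\subset\R^d$ be open and let $\gamma\colon U\to\R^n$ be a $C^{1,1}$ immersion. For almost every $V$, the set
\[
\Sigma_V:=\{u\in U:\ \rank\nabla(F_V\circ\gamma)(u)<q\}
\]
has $\sigma$-finite $\Hm^{q-1}$ measure.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. By localization and a permutation of coordinates, we may assume that the first $d$ rows of $\nabla\gamma$ form an invertible matrix throughout $U$. At a point of $\Sigma_V$, some row of $\nabla(F_V\circ\gamma)$ is a combination of the others. By symmetry it suffices to treat the last row. Then, for some $\beta\in\R^{q-1}$,
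\[
\nabla\gamma(u)^T\Big[\nabla f_q(\gamma(u))-v_q-\sum_{l<q}\beta_l\big(\nabla f_l(\gamma(u))-v_l\big)\Big]=0 .
\]
This equation gives the first $d$ entries of $v_q$ as a locally Lipschitz function of $u$, $\beta$ and the other $qn-d$ entries $V'$ of $V$. We obtain a locally Lipschitz map $(u,\beta,V')\mapsto V$ from an open subset of $\R^{qn+q-1}$ to $\R^{qn}$. The set under consideration is the projection of its fibre over $V$, so Lemma \ref{L-coarea}(i) applies.
\end{proof}

The smoothness assumption in the following theorem does not involve $n$, $d$ or $p$.

\begin{theorem}[Morse--Sard theorem for fibrewise minima]\label{T-Sard}
Let $k:=\max\{q,2\}$, let $U\subset\R^d$ be open, and let $\gamma\colon U\to\R^n$ be a $C^{1,1}$ immersion. Let $h\colon U\to\R^p$, $p\ge1$, be of class $\C^k$, and put $G_V:=F_V\circ\gamma$. Denote by $Z_V(h)$ the set of points $u$ with $\nabla h(u)=0$ that satisfy at least one of the following conditions:
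\begin{enumerate}
\item[\rm(a)] $\rank\nabla G_V(u)<q$;
\item[\rm(b)] $u$ is a local weakly efficient solution of $h$ on the fibre $G_V^{-1}(G_V(u))$.
\end{enumerate}
Then $h(Z_V(h))$ is null in $\R^p$ for almost every $V$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{L-Morse} with $r=k$. The decomposition does not depend on $V$. The maps $\gamma\circ\psi_i$ are $C^{1,1}$ immersions, and both (a) and (b) are preserved by composition with $\psi_i$. We may therefore work on one piece. Thus it suffices to show that $h(A\cap Z_V(h))$ is null for almost every $V$, where
\[
A:=\{a\in U:\ \|h(u)-h(a)\|\le C\|u-a\|^k\ \ \forall u\in U\}
\]
and $C$ is a constant. This set is closed in $U$.

Fix $V$ as in Lemma \ref{L-rank} and write $G:=G_V$. Then $\Hm^k(\Sigma_V)=0$, so $h(A\cap\Sigma_V)$ is null by \eqref{holder}. Every other point of $A\cap Z_V(h)$ belongs to one of the Borel sets
\[
P_j:=\{a\in A\setminus\Sigma_V:\ \text{no } u\in U \text{ satisfies } \|u-a\|<1/j,\ G(u)=G(a),\ h(u)<h(a)\}.
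\]

Fix $j$. The map $G$ is a submersion off $\Sigma_V$. So $P_j$ is covered by countably many open sets $D$ of diameter less than $1/j$, each having a bi-Lipschitz chart onto an open cube in $\R^q\times\R^{d-q}$ whose first component is $G$. Fix such a set $D$. For $a,a'\in D$, changing only the first component of $a'$ in the chart gives a point $u\in D$ with
\[
G(u)=G(a)\qquad\text{and}\qquad\|u-a'\|\le M\|G(a)-G(a')\|,
\]
where $M$ depends only on $D$.

Now let $a,a'\in P_j\cap D$ satisfy $h(a)-h(a')=t\one$ with $t\ge0$. Since $a'\in A$,
\[
h(u)\le h(a)+\big(CM^k\|G(a)-G(a')\|^k-t\big)\one .
\]
Since $a\in P_j$, the inequality $h(u)<h(a)$ is impossible. Therefore
\begin{equation}\label{transfer}
t\le CM^k\|G(a)-G(a')\|^k .
\end{equation}

Consider any line $\{y+t\one:t\in\R\}$ in $\R^p$, and the points $a\in P_j\cap D$ for which $h(a)$ lies on it. By \eqref{transfer}, the coordinate of $h(a)$ on the line is a well-defined function of $G(a)\in\R^q$, and this function satisfies the hypothesis of Lemma \ref{L-null}. Hence $h(P_j\cap D)$ meets every such line in a set of length zero. It is analytic, so it is null by Fubini's theorem.
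\end{proof}

We now pass to constraint systems. Let $g\in\C^r$, $r\ge2$, and let $I'$ be a possibly empty index set. Near a point where $\nabla g_{I'}$ is surjective, we can complete $g_{I'}$ to a coordinate system by adding some of the functions $x_1,\dots,x_n$. The set of such points is therefore covered by the images of countably many $\C^r$ diffeomorphisms $\Gamma$, defined on products of balls $O\times U$, with
\begin{equation}\label{chart}
g_{I'}(\Gamma(b',u))=b'\qquad\forall (b',u)\in O\times U .
\end{equation}
Each map $\gamma=\Gamma(b',\cdot)$ is a $C^{1,1}$ immersion with a Lipschitz inverse. If $\nabla g_i(\gamma(u))$ lies in the row space of $\nabla g_{I'}(\gamma(u))$, then $\nabla(g_i\circ\gamma)(u)=0$.

\begin{proposition}\label{P-main}
Let $g\colon\R^n\to\R^m$ be of class $\C^{\max\{q,2\}}$. For almost every $(V,b)\in\R^{q\times n}\times\R^m$, the following assertions hold for every nonempty index set $I$ and every $\ox$ with $g_I(\ox)=b_I$.
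\begin{enumerate}
\item[\rm(i)] If $\ox$ is a local weakly efficient solution of $F_V$ on $\{g_I\le b_I\}$, then $\rank\nabla g_I(\ox)=|I|$.
\item[\rm(ii)] If $\ox$ is a local weakly efficient solution of $F_V$ on $\{g_I=b_I\}$, then $\rank\nabla g_I(\ox)\ne|I|-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\ox$ violates (i) or (ii). Let $I'\subsetneq I$ index a basis of the row space of $\nabla g_I(\ox)$, and let $\Gamma$ be a chart \eqref{chart} covering $\ox$. There are countably many triples $(I,I',\Gamma)$, so we fix one. By Remark \ref{R-meas} we may also fix $b'=b_{I'}$. Put
\[
\gamma:=\Gamma(b',\cdot),\qquad h:=g_{I\setminus I'}\circ\gamma,\qquad \ox=\gamma(\bar u).
\]
Then $\nabla h(\bar u)=0$ and $h(\bar u)=b_{I\setminus I'}$. By Theorem \ref{T-Sard}, it suffices to prove that $\bar u\in Z_V(h)\cup Z_V(-h)$.

This is clear if $\rank\nabla G_V(\bar u)<q$. Otherwise, take a small neighborhood $D$ of $\bar u$ with a chart onto an open cube whose first component is $G_V$. The set
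\[
D^-:=\{u\in D:\ G_V(u)<G_V(\bar u)\}
\]
is connected, and its closure contains $D^0:=\{u\in D:G_V(u)=G_V(\bar u)\}$.

In case (i), no point of $D^-$ satisfies $h\le h(\bar u)$. By continuity, no point of $D^0$ satisfies $h<h(\bar u)$, so $\bar u\in Z_V(h)$.

In case (ii), $h$ is real-valued and $h-h(\bar u)$ does not vanish on $D^-$. It thus has a constant sign on $D^-$. Hence $\bar u$ minimizes $h$ or $-h$ on $D^0$, as required.
\end{proof}

For $0\le c\le\min\{m,n\}$, consider the problem
\begin{equation}\label{MP}
\mathrm{Min}_{\R^q_+}\ F_V(x)\quad\text{s.t.}\quad g_i(x)=b_i\ \ (1\le i\le c),\qquad g_i(x)\le b_i\ \ (c<i\le m).\tag{MP}
\end{equation}

\begin{definition}
Put $I(\ox):=\{i:g_i(\ox)=b_i\}$. We say that \emph{LICQ} holds at $\ox$ if the vectors $\nabla g_i(\ox)$, $i\in I(\ox)$, are linearly independent. We say that \emph{generic LICQ} holds for the data $(F,g)$ if, for almost every $(V,b)$, LICQ holds at every local weakly efficient solution of the problem under consideration.
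\end{definition}

\begin{theorem}[Inequality constraints]\label{T-ineq}
Let $c=0$, $m\ge1$ and $r\ge2$. Generic LICQ holds in \eqref{MP} for all $F\in C^{1,1}$ and $g\in\C^r$ if and only if $r\ge\min\{q,n\}$.
\end{theorem}

\begin{proof}
If $r\ge q$, apply Proposition \ref{P-main}(i) with $I=I(\ox)$. If $r\ge n$, apply Theorem \ref{T-Moreira} to each $g_I$. Necessity is shown in Example \ref{Ex1} below.
\end{proof}

When equalities and inequalities occur together, the inequalities must be handled on a level set that need not be a manifold. For this we bound the size of generic efficient sets over an arbitrary set. The next lemma is similar in spirit to the smoothed bounds on the number of Pareto optima in integer programming \cite{BRV,BR}. The use of $x+v$ in its proof is Minty's device \cite{Minty}.

\begin{lemma}\label{L-size}
Let $X\subset\R^n$ be bounded, let $F\colon X\to\R^q$ be any bounded map, and let $\tau\colon X\to\R$. For $v\in\R^n$, let $P(v)$ be the set of $x\in X$ that are weakly efficient solutions of $F-\langle v,\cdot\rangle\one$ on $\{x'\in X:\tau(x')\le\tau(x)\}$. Then $\Hm^{2q}(P(v))<\infty$ for almost every $v$.
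\end{lemma}

\begin{proof}
Fix $R>0$ and put $E:=\{(x,v):\|v\|\le R,\ x\in P(v)\}$. For $0<\delta<1$, give each $(x,v)\in E$ three labels:
\begin{itemize}
\item the vector $y$ with $y_l:=\delta^2\lfloor(f_l(x)-f_q(x))/\delta^2\rfloor$, so that $y_q=0$;
\item a point $w\in(\delta/\sqrt n)\mathbb Z^n$ with $\|x+v-w\|\le\delta$;
\item the integer part of $\delta^{-2}\big(\varphi_y(x)+\frac12\|x-w\|^2\big)$, where $\varphi_y:=\max_l(f_l-y_l)$.
\end{itemize}
There are $O(\delta^{-2(q-1)}\delta^{-n}\delta^{-2})=O(\delta^{-n-2q})$ possible triples. Note that $f_l(x)-y_l\ge\varphi_y(x)-\delta^2$ for every $l$.

Let $(x,v)$ and $(x',v')$ have the same labels, and assume by symmetry that $\tau(x')\le\tau(x)$. For some $l$ we have $f_l(x')\ge f_l(x)+\langle v,x'-x\rangle$. Hence
\[
\varphi_y(x')\ge\varphi_y(x)-\delta^2+\langle v,x'-x\rangle .
\]
Equality of the third labels now gives
\[
\delta^2\ge-\delta^2+\langle x+v-w,x'-x\rangle+\tfrac12\|x'-x\|^2\ge-\delta^2-\delta\|x'-x\|+\tfrac12\|x'-x\|^2 .
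\]
Thus $\|x'-x\|\le4\delta$, and then $\|v'-v\|\le6\delta$. It follows that $\Hm^{n+2q}(E)<\infty$, and Lemma \ref{L-coarea}(ii) completes the proof.
\end{proof}

\begin{theorem}[Mixed constraints]\label{T-mixed}
Let $F\in C^{1,1}$ and $g\in\C^r$ with $r>2q$. If $c\le1$ or $r\ge1+(n-c)/2$, then generic LICQ holds in \eqref{MP}.
\end{theorem}

\begin{proof}
We first show that, for almost every $(V,b)$, no linear relation among the active gradients at a solution involves an inequality.

Suppose that $\ox$ is a local weakly efficient solution with active set $I$, and that some $i\in I$ with $i>c$ occurs in such a relation. Choose $I'\subset I\setminus\{i\}$ such that $\nabla g_{I'}(\ox)$ is surjective and its row space contains $\nabla g_i(\ox)$. Choose a chart \eqref{chart} covering $\ox$. There is a ball $B\ni\ox$ with rational center and radius such that $\ox$ is weakly efficient on $X\cap\{g_i\le g_i(\ox)\}$, where
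\[
X:=\{x\in B:\ g_j(x)=b_j\ \ \forall j\in I\setminus\{i\}\}.
\]

Fix $(I,i,I',\Gamma,B)$, the numbers $b_j$ with $j\ne i$, and the differences $v_l-v_q$. Apply Lemma \ref{L-size} with $\tau=g_i$ and the objectives $f_l-\langle v_l-v_q,\cdot\rangle$. Then $\ox\in P(v_q)$. This set does not depend on $b_i$, and $\Hm^r(P(v_q))=0$ for almost every $v_q$.

Moreover, $\ox=\gamma(\bar u)$, where $\gamma:=\Gamma(b_{I'},\cdot)$ and $\bar u$ is a critical point of $h:=g_i\circ\gamma$. The maps $\gamma^{-1}$ and the inverses of the maps in Lemma \ref{L-Morse} preserve $\Hm^r$-null sets. So \eqref{flat} and \eqref{holder} confine $b_i=h(\bar u)$ to a null set. The first assertion follows from Fubini's theorem.

Consequently, for almost every $(V,b)$ and every solution $\ox$, the number $|I(\ox)|-\rank\nabla g_{I(\ox)}(\ox)$ equals $c-\rank\nabla g_{\{1,\dots,c\}}(\ox)$. The point $\ox$ is also locally weakly efficient on $\{g_{I(\ox)}=b_{I(\ox)}\}$. Hence Proposition \ref{P-main}(ii) excludes the value $1$. Values at least $2$ are impossible if $c\le1$, and otherwise they are excluded by Theorem \ref{T-Moreira}.
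\end{proof}

\section{Sharpness of the assumptions}\label{S4}

All the examples use one self-similar construction. Given $d$ and $N\ge2$, divide $Q:=[0,1]^d$ into $\nu^d$ equal cells, where $\nu:=\lceil N^{1/d}\rceil$. In $N$ of these cells take the concentric cubes $Q_0,\dots,Q_{N-1}$ of half the side. Write $Q_j=S_j(Q)$, where $S_j$ is a homothety of ratio $\varepsilon:=1/(2\nu)\ge N^{-1/d}/4$. For a word $\omega=(j_1,\dots,j_l)$ put $S_\omega:=S_{j_1}\circ\dots\circ S_{j_l}$ and $|\omega|:=l$. Let $E:=\bigcap_l\bigcup_{|\omega|=l}S_\omega(Q)$ be the associated Cantor set.

Let $\Psi$ be a $C^\infty$ map with compact support in the interior of $Q$, let $r\ge2$, and assume that
\begin{equation}\label{kappa}
0<\kappa<4^{-r}N^{-r/d}.
\end{equation}
Define
\[
\mathcal R\Psi:=\sum_\omega\kappa^{|\omega|}\,\Psi\circ S_\omega^{-1},
\]
where the empty word is included. The terms with $|\omega|=l$ have disjoint supports, so the derivatives of order $i$ of their sum are $O((\kappa\varepsilon^{-i})^l)$. By interpolation, the global $\C^r$ norm of this sum is $O((\kappa\varepsilon^{-r})^l)$. Since $\kappa<\varepsilon^r$, the map $\mathcal R\Psi$ is of class $\C^r$ and has a globally Lipschitz derivative. It equals $\Psi$ outside the interiors of the $Q_j$, and
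\begin{equation}\label{selfsim}
(\mathcal R\Psi)\circ S_j=\Psi\circ S_j+\kappa\,\mathcal R\Psi\quad\text{on } Q .
\end{equation}

We first show that Whitney's phenomenon is compatible with strict monotonicity.

\begin{lemma}\label{L-H}
Let $p$ be an integer and $2\le r<p$. There are a $\C^r$ function $H\colon\R^p\to\R$ with a globally Lipschitz gradient, a nonempty open convex cone $K$, and a compact set $E$ such that
\[
\nabla H=0\ \text{ on } E,\qquad H(E)=[\tfrac13,\tfrac23],\qquad H(y+e)>H(y)\quad\forall y\in\R^p,\ e\in K .
\]
\end{lemma}

\begin{proof}
Take $d=p$, $N=\nu^p$ and $\kappa=1/N$, with $\nu\ge4$ so large that \eqref{kappa} holds. Number the cubes layer by layer in the direction of $y_p$, so that the cube directly above $Q_j$ is $Q_{j+\nu^{p-1}}$. Put
\[
T_j(t):=\tfrac13+\tfrac13(j-1)\kappa+\kappa t .
\]
The intervals $T_j([\frac13,\frac23])$ tile $[\frac13,\frac23]$. The intervals $T_j([0,1])$ lie in $(0,1)$. Along each vertical column of cubes they are disjoint and increasing, because $\nu^{p-1}>3$.

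For each column we can therefore choose $\varphi\in C^\infty(\R)$ with the following properties: $\varphi'>0$, $\varphi(t)=t$ outside a compact subset of $(0,1)$, and $\varphi$ maps the height interval of each $Q_j$ in the column affinely onto $T_j([0,1])$. Choose also smooth cutoffs $\chi\colon\R^{p-1}\to[0,1]$, one for each column and equal to $1$ on its base, with disjoint compact supports in $(0,1)^{p-1}$. Define
\[
\Psi(y):=\sum_{\text{columns}}\chi(y_1,\dots,y_{p-1})\big(\varphi(y_p)-y_p\big),\qquad\Phi:=y_p+\Psi,\qquad H:=y_p+\mathcal R\Psi .
\]
Then $\partial\Phi/\partial y_p>0$ everywhere, and $\Phi(S_j(y))=T_j(y_p)$ for $y\in Q$. By \eqref{selfsim},
\begin{equation}\label{Hsim}
H\circ S_j=T_j\circ H\ \text{ on } Q,\qquad H=\Phi\ \text{ outside the interiors of the } Q_j .
\end{equation}

Thus $\nabla H\circ S_j=(\kappa/\varepsilon)\nabla H$ on $Q$. Since $\kappa<\varepsilon$, we get $\nabla H=0$ on $E$. The set $H(E)$ is the attractor of the maps $T_j$, which is $[\frac13,\frac23]$.

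Off $E$, the gradient of $H$ is a positive multiple of a value of $\nabla\Phi$. These values form a compact subset of $\{\xi:\xi_p>0\}$. Hence the vectors having a positive scalar product with all of them form a nonempty open convex cone $K$. As $E$ is closed and contains no segment, $H$ is strictly increasing in every direction of $K$.
\end{proof}

Fix an invertible matrix $A$ such that the columns of $-A^{-1}$ lie in $K$. For every matrix $A'$ close to $A$, the inequality $A'e<0$ then implies $e\in K$. Fix also $L>0$ such that
\begin{equation}\label{Hlow}
H(\bar y+e)\ge H(\bar y)-L\|e\|^2\qquad\forall\bar y\in E,\ e\in\R^p .
\end{equation}

In each example we find a weakly efficient solution $\ox$ and a direction $\xi$ with
\begin{equation}\label{bad}
\nabla g(\ox)\xi=0\qquad\text{and}\qquad\nabla F_V(\ox)\xi<0 .
\end{equation}
Then no $\alpha\in\R^q_+\setminus\{0\}$ and $\lambda\in\R^m$ satisfy $\nabla F_V(\ox)^T\alpha+\nabla g(\ox)^T\lambda=0$. An active gradient also vanishes at $\ox$, so LICQ fails.

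Components of $g$ that are not specified are identically zero, and the corresponding $b_i$ are taken positive.

\begin{example}\label{Ex1}
Let $1\le c\le n$ and $2\le r<p:=\min\{q,n-c+1\}$. Write $x=(y,z,w)\in\R^p\times\R^{n-c+1-p}\times\R^{c-1}$ and put
\[
g_1(x):=H(y)+\|z\|^2,\qquad(g_2,\dots,g_c)(x):=w,\qquad(f_1,\dots,f_p)(x):=Ay .
\]
Let the remaining objectives equal $f_1$. For $b_1\in[\frac13,\frac23]$, choose $\bar y\in E$ with $H(\bar y)=b_1$. Put $\bar w:=(b_2,\dots,b_c)$ and $\ox:=(\bar y,0,\bar w)$.

Let $V$ be small, and let $(V_1,V_2,V_3)$ be the blocks of its first $p$ rows. Suppose that $x=(y,z,\bar w)$ satisfies $F_V(x)<F_V(\ox)$. With $e:=(A-V_1)^{-1}V_2z$ we have $(A-V_1)(y-\bar y-e)<0$, so $y-\bar y-e\in K$. Hence
\[
H(y)>H(\bar y+e)\ge b_1-L\|e\|^2\ge b_1-\|z\|^2 ,
\]
that is, $g_1(x)>b_1$.

Thus $\ox$ is weakly efficient on $\{g_i=b_i,\ i\le c\}$. When $c=1$, it is also weakly efficient on $\{g_1\le b_1\}$. Condition \eqref{bad} holds with $\xi=(-A^{-1}\one,0,0)$. All of this is valid on a nonempty open set of parameters $(V,b)$.
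\end{example}

The next two examples use \emph{tree maps}. Let $T_0,\dots,T_{N-1}$ be homotheties of $\R^p$ with a common ratio $\kappa$ satisfying \eqref{kappa}. Let $\pi_j\colon[0,1]\to\R^p$ be $C^\infty$ paths from $0$ to $T_j(0)$. Let $\chi_j\colon\R^d\to[0,1]$ be smooth cutoffs, equal to $1$ on $Q_j$, with disjoint compact supports in the interior of $Q$. Put
\[
\phi:=\mathcal R\Big(\sum_j\pi_j\circ\chi_j\Big)\in\C^r .
\]
By \eqref{selfsim}, $\phi\circ S_j=T_j\circ\phi$ on $Q$. This has three consequences. First, $\nabla\phi=0$ on $E$. Second, $\phi$ sends the point of $E$ with a given infinite address to the point with the same address in the attractor of the $T_j$. Third, $\phi(\R^d\setminus E)$ lies in the countable union of the curves $T_\omega(\pi_j([0,1]))$.

\begin{example}\label{Ex2}
Let $c\ge2$ and $2\le r<1+(n-c)/2$, so that $d:=n-c+2>2r$. Let $N$ be a large perfect square, and let the $T_j$ map $[0,1]^2$ onto its $N$ grid squares. Then $\kappa=N^{-1/2}$ satisfies \eqref{kappa}. Take straight paths $\pi_j$.

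Almost every point of $[0,1]^2$ has a unique address and lies on none of the segments $T_\omega(\pi_j([0,1]))$. Its preimage under $\phi$ is a single point, which belongs to $E$. For $x=(y,w)\in\R^d\times\R^{c-2}$, put
\[
(g_1,g_2)(x):=\phi(y),\qquad(g_3,\dots,g_c)(x):=w,\qquad F(x):=y_1\one .
\]
For almost every $(b_1,b_2)\in[0,1]^2$, the set $\{g_i=b_i,\ i\le c\}$ is a single point $\ox$, which is trivially weakly efficient. For all small $V$, condition \eqref{bad} holds with $\xi=(-1,0,\dots,0)$.
\end{example}

The last example shows that Theorems \ref{T-Sard} and \ref{T-ineq} can fail for a fixed $V$.

\begin{example}\label{Ex3}
Let $q=3$, $n\ge8$, $V=0$ and $2\le r<d:=n-1$. Take the function $H\in\C^2(\R^3)$ constructed in Lemma \ref{L-H}, with $N$ large. Let $S_j$, $T_j$ and $\Phi$ be as in that proof.

Choose smooth paths $\pi_j$ in $[0,1]^3$ from $0$ to $S_j(0)$ that avoid the interiors of all the cubes $S_i([0,1]^3)$. For instance, follow grid edges and then the diagonal of a cell, with a parametrization that is flat at the corners. Let $\phi\colon\R^d\to[0,1]^3$ be the tree map with target homotheties $S_j$ and paths $\pi_j$. Their ratio is $N^{-1/3}/2$ and $d>6$, so \eqref{kappa} holds with exponent $2$ for large $N$. Thus $\phi\in C^{1,1}$.

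By \eqref{Hsim}, $H\circ\phi$ is the tree map with target homotheties $T_j$ and paths $\Phi\circ\pi_j$. Their ratio is $1/N$ and $r<d$, so $H\circ\phi\in\C^r$ for large $N$. Put $e:=A^{-1}\one$ and, for $(y,z)\in\R^d\times\R$,
\[
F(y,z):=A\phi(y)+z\one,\qquad g_1(y,z):=H(\phi(y))+L\|e\|^2z^2 .
\]

For each $b_1\in[\frac13,\frac23]$, choose $\bar y$ in the Cantor set of $\R^d$ with $H(\phi(\bar y))=b_1$. If $F(y,z)<F(\bar y,0)$, then $\phi(y)-\phi(\bar y)+ze\in K$. By \eqref{Hlow},
\[
H(\phi(y))>H(\phi(\bar y)-ze)\ge b_1-L\|e\|^2z^2,
\]
so $g_1(y,z)>b_1$. Hence $(\bar y,0)$ is weakly efficient on $\{g_1\le b_1\}$ and on $\{g_1=b_1\}$. Condition \eqref{bad} holds with $\xi=(0,-1)$.
\end{example}

\section{Sparse multiobjective optimization problems}\label{S5}

We now consider the perturbed sparse problem
\begin{equation}\label{SMP}
\mathrm{Min}_{\R^q_+}\ F_V(x)\quad\text{s.t.}\quad x\in\Omega_b:=\{x\in\R^n:\|g(x)-b\|_0\le s\}.\tag{SMP}
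\end{equation}
Put $c:=m-s$. The set $\Omega_b$ is the union of the sets $\{g_I=b_I\}$ with $|I|=c$. We assume $c\le n$, since otherwise $\Omega_b$ is empty for almost every $b$. Denote by $\mathrm{Sol}(V,b)$ the set of local weakly efficient solutions of \eqref{SMP}, and put
\[
\mathcal L(x,\alpha,\lambda):=\langle\alpha,F_V(x)\rangle+\langle\lambda,g(x)\rangle .
\]

\begin{definition}[{cf.\ \cite[Section 4]{HJT}}]
Let $\ox\in\Omega_b$, and let $\mathcal I(\ox)$ be the family of $c$-element subsets of $I(\ox)$.
\begin{enumerate}
\item[(i)] The set $\Lambda(\ox)$ of \emph{multipliers} consists of the pairs $(\alpha,\lambda)$ such that $\alpha\in\R^q_+\setminus\{0\}$, $\lambda$ is supported in some $I\in\mathcal I(\ox)$, and $\nabla_x\mathcal L(\ox,\alpha,\lambda)=0$. The point $\ox$ is \emph{$M$-stationary} if $\Lambda(\ox)\ne\emptyset$.
\item[(ii)] The \emph{critical cone} $\mathcal K(\ox)$ consists of the vectors $d$ with $\nabla F_V(\ox)d\le0$ and $\nabla g_I(\ox)d=0$ for some $I\in\mathcal I(\ox)$.
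\item[(iii)] The point $\ox$ is an \emph{isolated local solution of order $2$} if there is $\eta>0$ such that the largest component of $F_V(x)-F_V(\ox)$ is at least $\eta\|x-\ox\|^2$ for all $x\in\Omega_b$ near $\ox$.
\end{enumerate}
\end{definition}

LICQ implies the Mangasarian--Fromovitz and Abadie qualifications used in \cite{HJT}.

For $\varphi\in C^{1,1}$, the limiting second-order subdifferential is $\partial^2\varphi(x)(d)=\partial\langle d,\nabla\varphi\rangle(x)$, where $\partial$ is the limiting subdifferential. As a multifunction of $x$, it is locally bounded and has a closed graph. Together with the Taylor formula of Feng and Li \cite[Theorem 3.1]{FL}, recalled in \cite[Section 2]{HJT}, this gives
\begin{equation}\label{taylor}
\limsup_{t\downarrow0}\frac{\varphi(x+td)-\varphi(x)-t\langle\nabla\varphi(x),d\rangle}{t^2/2}\le\max_{z\in\partial^2\varphi(x)(d)}\langle z,d\rangle .
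\end{equation}
We record a necessary condition under LICQ, with its standard proof.

\begin{lemma}\label{L-nec}
Let $g\in C^{1,1}$, and let LICQ hold at $\ox\in\mathrm{Sol}(V,b)$. For every $d\in\mathcal K(\ox)$ there are $(\alpha,\lambda)\in\Lambda(\ox)$ and $z\in\partial^2\mathcal L(\cdot,\alpha,\lambda)(\ox)(d)$ with $\langle z,d\rangle\ge0$. In particular, $\ox$ is $M$-stationary.
\end{lemma}

\begin{proof}
Choose $I\in\mathcal I(\ox)$ with $\nabla g_I(\ox)d=0$, and put $G:=(F_V,g_I)$. Since $G\in C^{1,1}$, there are $t_k\downarrow0$ and $(a,e)\in\R^q\times\R^c$ with
\[
2t_k^{-2}\big[G(\ox+t_kd)-G(\ox)-t_k\nabla G(\ox)d\big]\to(a,e).
\]
Suppose that some $u$ satisfies $\nabla F_V(\ox)u+a<0$ and $\nabla g_I(\ox)u+e=0$. Since $\nabla g_I(\ox)$ is surjective, there are points $x_k=\ox+t_kd+\frac12t_k^2u+o(t_k^2)$ with $g_I(x_k)=b_I$. They satisfy $F_V(x_k)<F_V(\ox)$ for large $k$, which is impossible.

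So the nonempty affine set $\{\nabla F_V(\ox)u+a:\nabla g_I(\ox)u+e=0\}$ misses the open negative orthant. Separation gives $\alpha\in\R^q_+\setminus\{0\}$ and $\lambda$ supported in $I$ such that $\nabla_x\mathcal L(\ox,\alpha,\lambda)=0$ and $\langle\alpha,a\rangle+\langle\lambda_I,e\rangle\ge0$. Now apply \eqref{taylor} to $\mathcal L(\cdot,\alpha,\lambda)$. The last assertion is the case $d=0$.
\end{proof}

\begin{theorem}[Exact smoothness]\label{T-sparse}
Fix $n,m,s,q$ with $1\le c=m-s\le n$, and let $r\ge2$. The following assertions are equivalent.
\begin{enumerate}
\item[\rm(i)] Generic LICQ holds in \eqref{SMP} for all $F\in C^{1,1}$ and $g\in\C^r$.
\item[\rm(ii)] For all such $F$ and $g$, and almost every $(V,b)$, every point of $\mathrm{Sol}(V,b)$ is $M$-stationary.
\item[\rm(iii)] Condition \eqref{threshold} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{L-nec} gives (i)$\Rightarrow$(ii).

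In Examples \ref{Ex1} and \ref{Ex2}, the last $s$ components of $g-b$ never vanish. So $\Omega_b=\{g_i=b_i,\ i\le c\}$ there, and these examples prove (ii)$\Rightarrow$(iii).

Assume (iii). If $r\ge n-c+1$, then (i) follows from Theorem \ref{T-Moreira}, applied to each $g_I$ with $|I|\ge c$. Otherwise $r\ge\max\{q,2\}$. Take $(V,b)$ as in Proposition \ref{P-main}, and suppose that $\ox\in\mathrm{Sol}(V,b)$ has $\rho:=\rank\nabla g_{I(\ox)}(\ox)<|I(\ox)|$.

If $\rho\ge c-1$, choose $I\subset I(\ox)$ with $|I|=\rho+1$ and $\rank\nabla g_I(\ox)=\rho$. Since $|I|\ge c$, the set $\{g_I=b_I\}$ lies in $\Omega_b$. Hence $\ox$ is locally weakly efficient on it, contrary to Proposition \ref{P-main}(ii).

Thus $\rho\le c-2$. Then $c\ge2$, and so $r\ge1+(n-c)/2$. For any $I\in\mathcal I(\ox)$, the vector $b_I$ is a value of $g_I$ at a point of rank at most $c-2$. By Theorem \ref{T-Moreira}, this confines $b$ to a null set.
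\end{proof}

\begin{remark}
For the $C^{1,1}$ data of \cite{HJT}, condition \eqref{threshold} holds exactly when $n-c\le1$, or when $q\le2$ and either $c=1$ or $n-c=2$. The objectives in Examples \ref{Ex1} and \ref{Ex2} are linear, so smoother objectives would not lower the threshold.
\end{remark}

We finally describe the solution set of a typical problem. The proof adapts the parametrization of stationary points used in \cite{SR} to Lipschitz gradients and several objectives.

\begin{theorem}[Generic second-order conditions]\label{T-second}
Let $F\in C^{1,1}$ and $g\in\C^r$, where $r\ge2$ satisfies \eqref{threshold}. For almost every $(V,b)$, the following assertions hold.
\begin{enumerate}
\item[\rm(i)] Every $\ox\in\mathrm{Sol}(V,b)$ satisfies LICQ, the conclusion of Lemma \ref{L-nec}, and $\|g(\ox)-b\|_0\ge s-q+1$.
\item[\rm(ii)] The set $\mathrm{Sol}(V,b)$ is countably $(q-1)$-rectifiable.
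\item[\rm(iii)] At $\Hm^{q-1}$-almost every $\ox\in\mathrm{Sol}(V,b)$, we have $\|g(\ox)-b\|_0=s$, the maps $F$ and $g$ are twice differentiable, and some $(\alpha,\lambda)\in\Lambda(\ox)$ with $\alpha>0$ satisfies
\begin{equation}\label{sosc}
\langle\nabla^2_{xx}\mathcal L(\ox,\alpha,\lambda)d,d\rangle>0\qquad\forall d\in\mathcal K(\ox)\setminus\{0\}.
\end{equation}
Each such point is an isolated local solution of order $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims in (i) follow from Theorem \ref{T-sparse} and Lemma \ref{L-nec}. For the rest, fix $I$ with $|I|=c$, and let $J$ be its complement. It suffices to treat the solutions that have a multiplier with $\lambda$ supported in $I$. We regard $\lambda$ as a vector of $\R^c$.

Normalize $\alpha=(\beta,1-\sum_{l<q}\beta_l)$, and put $w_l:=v_l-v_q$ and $W:=(w_1,\dots,w_{q-1})$. Stationarity and feasibility give
\[
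v_q=\nabla F(x)^T\alpha-\sum_{l<q}\beta_lw_l+\nabla g_I(x)^T\lambda,\qquad b_I=g_I(x).
\]
These formulas define a locally Lipschitz map
\[
\Theta\colon\R^{qn+m+q-1}\to\R^{qn+m},\qquad(x,\beta,\lambda,W,b_J)\mapsto(V,b).
\]
Each solution under consideration is the $x$-component of a point of $\Theta^{-1}(V,b)$ with $\alpha\ge0$. So (ii) follows from Lemma \ref{L-coarea}(i).

The points of the domain at which $b_j=g_j(x)$ for $q$ given indices $j\in J$ form a $C^1$ manifold of dimension $qn+m-1$. Its image under $\Theta$ is null. This completes the proof of (i).

We turn to (iii). If $q-1>n-c$, then by LICQ the solutions lie in finitely many manifolds of dimension less than $q-1$, and there is nothing to prove. Assume $q-1\le n-c$.

When $\nabla F$ and $\nabla g$ are differentiable at $x$, put $M:=\nabla^2_{xx}\mathcal L(x,\alpha,\lambda)$. This symmetric matrix does not depend on $W$. Let $B$ be the matrix with rows $\nabla f_l(x)-\nabla f_q(x)-w_l$ for $l<q$, and $\nabla g_i(x)$ for $i\in I$. For fixed $(x,\beta,\lambda)$, the determinant
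\[
\Delta(W):=\det\begin{pmatrix}M&B^T\\ B&0\end{pmatrix}
\]
is a polynomial in $W$. It is nonzero exactly when $B$ is surjective and the form $M$ is nondegenerate on $\ker B$.

We claim that $\Delta\not\equiv0$ if the derivative of $\Theta$ at the point is surjective. In that case the linear map $(\xi,\zeta)\mapsto(M\xi+B^T\zeta,\nabla g_I(x)\xi)$ is surjective. So $T:=\ker\nabla g_I(x)$ has dimension $n-c$, and the compression of $M$ to $T$ has a kernel of dimension at most $q-1$. Choose a new $W$ for which the first $q-1$ rows of $B$ are orthonormal eigenvectors of this compression, including a basis of its kernel. Then $\Delta(W)\ne0$, which proves the claim.

By the theorems of Rademacher and Fubini, each of the following conditions defines a null subset of the domain of $\Theta$:
\begin{itemize}
\item $\nabla F$ or $\nabla g$ is not differentiable at $x$;
\item $\alpha_l=0$ for some $l$, or $b_j=g_j(x)$ for some $j\in J$;
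\item $\Delta\not\equiv0$ and $\Delta(W)=0$.
\end{itemize}
Apply Lemma \ref{L-coarea}(i) and the claim. For almost every $(V,b)$ and $\Hm^{q-1}$-almost every solution $\ox$, the data are twice differentiable at $\ox$, $I(\ox)=I$, $\alpha>0$ and $\Delta(W)\ne0$.

At such a point, $\langle\alpha,\nabla F_V(\ox)d\rangle=0$ for all $d\in T$. Since $\alpha>0$,
\[
\mathcal K(\ox)=T\cap\ker\nabla F_V(\ox)=\ker B .
\]
Consider the set on which $g_I=b_I$ and all components of $F_V-F_V(\ox)$ are equal. Near $\ox$ it is a feasible $C^1$ manifold with tangent space $\ker B$. On it, the common value of those components is $\mathcal L(\cdot,\alpha,\lambda)-\mathcal L(\ox,\alpha,\lambda)$. By weak efficiency, $\ox$ is a local minimizer of $\mathcal L(\cdot,\alpha,\lambda)$ on this manifold. Since $\nabla_x\mathcal L(\ox,\alpha,\lambda)=0$, the form $M$ is positive semidefinite on $\ker B$. It is also nondegenerate there, which proves \eqref{sosc}.

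Finally, suppose that $\ox$ is not isolated of order $2$. Then there are feasible points $x_k\to\ox$, $x_k\ne\ox$, with $F_V(x_k)-F_V(\ox)\le k^{-1}\|x_k-\ox\|^2\one$. For large $k$ we have $g_I(x_k)=b_I$. Any cluster point $d$ of $(x_k-\ox)/\|x_k-\ox\|$ is thus a unit vector of $\mathcal K(\ox)$. Moreover,
\[
\mathcal L(x_k,\alpha,\lambda)-\mathcal L(\ox,\alpha,\lambda)\le k^{-1}\|x_k-\ox\|^2 .
\]
Hence $\langle Md,d\rangle\le0$, contrary to \eqref{sosc}.
\end{proof}

\section{Conclusions}

We have determined the H\"older smoothness, on the scale starting at $C^{1,1}$, under which all local weakly efficient solutions of almost every perturbed problem satisfy LICQ. For inequality constraints, and for sparsity constraints with $s=m-1$, the order is $\max\{2,\min\{q,n\}\}$. For $s\le m-2$, condition \eqref{threshold} contains an additional term that grows with the dimension. Whenever \eqref{threshold} holds, the qualification assumed in \cite{HJT} is generic, and the pointwise Hessian certifies optimality at $\Hm^{q-1}$-almost every solution.

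The exact order for mixed systems is known only in part. For $c\ge2$ equalities and $n-c>4q-2$, Theorem \ref{T-mixed} and Example \ref{Ex2} show that it is $1+(n-c)/2$. For one equality together with inequalities, we have only placed it between $\max\{2,\min\{q,n\}\}$ and $2q$. It would also be interesting to know whether the exponent $2q$ in Lemma \ref{L-size} can be lowered when the objectives are perturbed independently.

\end{document}
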